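\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\vini}{v_{\mathrm{ini}}}
\newcommand{\diff}{\mathit{diff}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\rats}{\mathbb{Q}}
\newcommand{\ints}{\mathbb{Z}}

\title{Quantitative Fairness Games via Affine Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a quantitative fairness game, two players build an infinite path in a finite
colored graph. The first player wants the colors to have \emph{(i)} equal
frequencies, \emph{(ii)} counts that stay within a bounded distance of each
other, or \emph{(iii)} prescribed rational frequencies. Bianco, Faella,
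Mogavero, and Murano showed that deciding whether this player wins is
Co-NP-complete in each case, when the number of colors and the frequencies are
part of the input. We give a short self-contained proof. Once a memoryless
strategy of the opponent is fixed, a single application of Farkas' lemma handles
all three goals. The proof needs no recursive search for zero-weight loops, no
decomposition of paths into simple loops, and no algorithm for linear
programming.
\end{abstract}

\section{Introduction}

A graph with colored edges can describe a set of jobs sharing a processor: a
path is a schedule, and each color names the job served at that step.
Quantitative fairness compares the service that the jobs receive. A path is
\emph{balanced} if all colors have the same limit frequency, \emph{bounded} if
their counts never drift more than a constant apart, and \emph{frequency-$f$} if
the limit frequencies form a given vector $f$. When the scheduler (player~$0$)
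shares control with an adversary (player~$1$), each property becomes the goal of
a game. Bianco, Faella, Mogavero, and Murano~\cite{BFMM10} proved that, for each
goal, it is Co-NP-complete to decide whether player~$0$ wins.

Their upper bound has two steps. First, a theorem of
Kopczy\'nski~\cite{Kop06} restricts player~$1$ to memoryless strategies. Second,
such a strategy is checked in polynomial time, by the algorithms
of~\cite{BFMM09} for the first two goals and by a long analysis of combinations
of simple loops for the third. The shortest alternative we know comes from work
on games with vector weights~\cite{CDHR10,VCD15}, and it still needs two
different arguments in the second step. Frequencies are handled by a linear
program for each strongly connected component, justified by decomposing paths
into simple loops. Boundedness asks for one loop of weight zero, whereas the
linear program may return several disjoint loops. This is handled by the
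algorithm of Kosaraju and Sullivan~\cite{KS88}, which solves a linear program
for each edge, deletes the unusable edges, and recurs on the remaining
components. The direct treatments of boundedness games in~\cite{JLS15,CJLS17}
give finer bounds, with considerably longer proofs.

In this paper, we replace the second step with one lemma that serves all three
goals. We attach to each node an affine function of the accumulated weight, and
ask that its value increase along every edge on a reachable loop, as long as the
weight has norm at most $B$. If such functions exist for all large $B$, no play
is winning. If they fail to exist for some $B$, Farkas' lemma supplies the edges
of a winning play. The point is that, for the bounded goal, \emph{every node has
its own slope}. This forces each connected component of the dual solution to
have weight zero by itself, so no recursion is needed. Cramer's rule then turns
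the functions into a short certificate, which is checked by arithmetic alone.
Throughout, $f$ is rational and belongs to the input, as does the number of
colors.

Several ingredients are borrowed. The first step is the usual induction on the
choices of player~$1$~\cite{Kop06,BJK10}, which we include in full. Euler tours
are used as in~\cite{KS88}, and rounds of growing length as in~\cite{BFMM10}.
Affine functions attached to nodes and tested at the vertices of a polytope are
known in loop scheduling as affine schedules~\cite{QV89,Fea92}. The closest
certificates are Zuleger's lexicographic ranking functions~\cite{Zul17}, in the
tradition of Karp, Miller, and Winograd~\cite{KMW67}. They are built by applying
Farkas' lemma at every level of the recursion of~\cite{KS88}. Our contribution
is to obtain a certificate in one step, and in the same way for all goals. For
the lower bound, we adapt the arena of Chatterjee, Doyen, Henzinger, and
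Raskin~\cite{CDHR10}. Their appeal to memoryless strategies is replaced by an
explicit strategy, which imitates local search for satisfiability~\cite{Pap91}.

\paragraph{Overview.}
Section~\ref{sec:defs} fixes the notation and states the three textbook facts
that we use. Section~\ref{sec:games} reduces games to graphs, proves hardness,
and derives the main theorem. Section~\ref{sec:graphs} constructs the
certificates for graphs, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:defs}

We write $[k]=\{1,\dots,k\}$, $\delta_a$ for the $a$-th unit vector of
$\reals^k$, $\one$ for an all-one vector, and $\|\cdot\|$ for the $\ell_1$ norm.

A \emph{$k$-colored arena} $A=(V_0,V_1,\vini,E)$ consists of a finite set of
nodes $V=V_0\uplus V_1$, an initial node $\vini$, and edges
$E\subseteq V\times[k]\times V$, at least one of which leaves each node. Paths
may repeat nodes and edges. A \emph{loop} is a non-empty finite path that ends
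where it starts. A \emph{play} is an infinite path from $\vini$, and a
\emph{partial play} is a finite, possibly empty, one. The first $n$ edges of a
path $\rho$ form $\rho^{\le n}$. A finite path $\rho$ has $|\rho|$ edges, of
which $|\rho|_a$ have color $a$, and $\diff_{a,b}(\rho)=|\rho|_a-|\rho|_b$.

A \emph{game} is an arena together with a \emph{goal}, which declares some plays
\emph{winning}. A \emph{strategy} of player~$h$ selects the next edge after each
partial play that ends in $V_h$. A strategy of player~$0$ is winning if all
plays consistent with it are winning. A \emph{memoryless} strategy $\tau$ of
player~$1$ selects one fixed edge at each node of $V_1$. Deleting the other
edges that leave $V_1$ gives the arena $A_\tau$.

In the first two facts below, $D$ is an integer matrix with at least one row;
see~\cite[Chapters 7 and 8]{Sch86}.

\begin{fact}[Farkas]\label{f:farkas}
If $D\xi\ge\one$ has no real solution, then $\lambda^TD=0$ for some non-zero
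vector $\lambda$ of non-negative integers.
\end{fact}

\begin{fact}[Basic solutions]\label{f:basic}
If $D\xi\ge\one$ has a real solution, then, for some non-singular square
submatrix $D'$ of $D$, the vector equal to $(D')^{-1}\one$ on the columns of
$D'$ and to zero elsewhere is a solution.
\end{fact}

\begin{fact}[Euler]\label{f:euler}
Suppose that a finite directed multigraph has at least one edge, is connected
when directions are ignored, and has in-degree equal to out-degree at each node.
Then every node starts a loop that uses each edge exactly once.
\end{fact}

\section{Colored Games with Frequency Goals}\label{sec:games}

We consider the three goals of~\cite{BFMM10}. A play $\rho$ is winning
\begin{enumerate}
\item for the \emph{bounded} goal, if $\sup_n\diff_{a,b}(\rho^{\le n})<\infty$
      for all $a,b\in[k]$;
\item for the \emph{balance} goal, if $|\rho^{\le n}|_a/n\to 1/k$ for all
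      $a\in[k]$;
\item for the \emph{frequency-$f$} goal, if $|\rho^{\le n}|_a/n\to f_a$ for all
      $a\in[k]$.
\end{enumerate}
An instance lists the colors, the arena and, for the third goal, a vector
$f\in\rats^k$ with $\sum_af_a=1$, written in binary.\footnote{The goal is
defined in~\cite{BFMM10} for real $f$, but the algorithm given there also needs
rational coefficients. Some such restriction is unavoidable: with two colors and
two loops through $\vini$ one can test whether a given rational in $[0,1]$ is at
most $f_1$, which is undecidable if $f_1$ is not computable. Listing the colors
is harmless, since no play is balanced or bounded when $k>|E|$.}

For the first two goals, put $f=(1/k,\dots,1/k)$. Balance is then an instance of
the frequency-$f$ goal, so the upper bound has only two cases. Let $q>0$ be the
least common denominator of the entries of $f$. The \emph{weight} of an edge $e$
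of color $a$ is $w(e)=q(\delta_a-f)\in\ints^k$, and the weight of a finite path
is the sum over its edges. The coordinates of $w(\rho)$ are
$q(|\rho|_a-|\rho|f_a)$. They add up to zero and, for uniform $f$, their
differences are $q\cdot\diff_{a,b}(\rho)$. Hence a play $\rho$ is winning iff
\begin{equation}\label{eq:goal}
\|w(\rho^{\le n})\|=O(1)\quad\text{(bounded goal)},\qquad
\|w(\rho^{\le n})\|=o(n)\quad\text{(frequency-$f$ goal)}.
\end{equation}
In particular, bounded plays are balanced.

\subsection{Co-NP Membership}

We begin with the standard reduction from games to graphs~\cite{Kop06,BJK10}.

\begin{lemma}\label{l:memoryless}
For each of the three goals, either player~$0$ has a winning strategy in $A$, or
player~$1$ has a memoryless strategy $\tau$ such that $A_\tau$ has no winning
play.
\end{lemma}

\begin{proof}
We use induction on the number of nodes of $V_1$ with more than one outgoing
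edge. If there is none, player~$0$ can follow any play, and the claim is clear.
Otherwise, let $v$ be such a node, with outgoing edges $e_1,\dots,e_d$, and let
$A_i$ be the arena that keeps only $e_i$ among them. If the second alternative
holds in some $A_i$, it holds in $A$. So we may assume that player~$0$ has a
winning strategy $\sigma_i$ in every $A_i$. We may also assume that some partial
play $\pi_i$ of $A_i$ consistent with $\sigma_i$ ends in $v$, since otherwise
$\sigma_i$ already wins in $A$.

In $A$, player~$0$ follows $\sigma_1$ until $v$ is reached, and wins if this
never happens. From then on she keeps $d$ auxiliary plays, initially
$\pi_1,\dots,\pi_d$. Whenever the real play is at $v$, they all end in $v$. If
player~$1$ takes $e_i$, she appends $e_i$ and all further edges to the $i$-th
auxiliary play, and moves as $\sigma_i$ prescribes for that play, until the next
visit to $v$.

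In the limit, the $i$-th auxiliary play $\rho_i$ is either finite or a play of
$A_i$ consistent with $\sigma_i$, hence winning. After the first visit to $v$,
the real play $\rho$ satisfies
\[
w(\rho^{\le n})=c+\sum_{i=1}^d w(\rho_i^{\le n_i}),
\qquad\text{where } n_i\le n+|\pi_i|
\]
and the vector $c$ does not depend on $n$. Every summand is $O(1)$ for the
bounded goal and $o(n)$ for the frequency-$f$ goal. By~\eqref{eq:goal}, $\rho$
is winning.
\end{proof}

\begin{lemma}\label{l:member}
For each of the three goals, with $f$ rational, deciding whether player~$0$ has
a winning strategy is in Co-NP.
\end{lemma}

\begin{proof}
The two alternatives of Lemma~\ref{l:memoryless} exclude each other. A negative
instance is therefore certified by a memoryless strategy $\tau$, together with a
certificate that $A_\tau$ has no winning play. Theorem~\ref{t:graphs} in
Section~\ref{sec:graphs} provides the latter.
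\end{proof}

\subsection{Co-NP Hardness}

As in~\cite{CDHR10}, player~$0$ repeatedly picks a clause and player~$1$ answers
with one of its literals.

\begin{lemma}\label{l:hard}
From a non-empty conjunction $\psi$ of non-empty clauses, one can build in
polynomial time an arena for which the following are equivalent:
(i)~$\psi$ is unsatisfiable; (ii)~player~$0$ has a winning strategy for the
bounded goal; (iii)~player~$0$ has a winning strategy for the balance goal.
\end{lemma}

\begin{proof}
Let $x_1,\dots,x_m$ be the variables and let $k=m+1$. The node $\vini$ belongs
to player~$0$. Each clause is a node of player~$1$, reached from $\vini$ by a
path that carries every color once. Each literal of the clause gives a path back
to $\vini$. For $x_j$, this is one edge of color $j$. For $\lnot x_j$, it
carries once every color other than $j$. The inner nodes of all these paths are
new and belong to player~$0$.

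A \emph{round}, from $\vini$ back to $\vini$, has at most $2k$ edges. For
$j\in[m]$, let $d_j$ be the value of $\diff_{j,k}$ on the partial play. A round
through $x_j$ raises $d_j$ by one, a round through $\lnot x_j$ lowers it by one,
and the other coordinates of $d$ do not change.

[(i)$\Rightarrow$(ii)] Player~$0$ keeps $d\in\{0,1\}^m$ between rounds, starting
from $d=0$. She reads $d$ as a truth assignment and picks a clause that it
falsifies. Player~$1$ must answer either $x_j$ with $d_j=0$ or $\lnot x_j$ with
$d_j=1$, so the round flips one bit of $d$. As rounds have bounded length, the
play is bounded.

[(ii)$\Rightarrow$(iii)] Bounded plays are balanced.

[(iii)$\Rightarrow$(i)] Suppose that some assignment satisfies $\psi$. Put
$\epsilon_j=1$ if it makes $x_j$ true and $\epsilon_j=-1$ otherwise. If
player~$1$ always answers with a true literal, then $\sum_j\epsilon_jd_j=r$
after $r$ rounds, which take at most $2kr$ edges. The play is therefore not
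balanced.
\end{proof}

\begin{theorem}\label{t:main}
For each of the bounded, balance, and frequency-$f$ goals, it is Co-NP-complete
to decide whether player~$0$ has a winning strategy in a $k$-colored game, where
$k$ and the rational vector $f$ are part of the input.
\end{theorem}

\begin{proof}
Membership is Lemma~\ref{l:member}. Lemma~\ref{l:hard} gives hardness for the
first two goals, and for the third by taking $f$ uniform.
\end{proof}

\section{The Bounded and Frequency-$f$ Problems on Graphs}\label{sec:graphs}

It remains to certify that an arena $A$ has no winning play. The owners of the
nodes no longer matter. Let $F$ be the set of edges that lie on a loop reachable
from $\vini$. An edge that a play takes twice is in $F$. Hence every play
eventually uses only edges of $F$, and $F$ is not empty.

\begin{definition}
For each node $v$, take an unknown \emph{slope} $y_v\in\reals^k$ and an unknown
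\emph{offset} $p_v\in\reals$, and write $\varphi_v(s)=y_v\cdot s+p_v$. For the
bounded goal, all these unknowns are distinct. For the frequency-$f$ goal, the
nodes of each strongly connected component of $A$ share one slope. For a
positive integer $B$, the \emph{potential system} $\Sigma(B)$ consists of the
linear inequalities
\begin{equation}\label{eq:system}
\varphi_v\bigl(s+w(e)\bigr)-\varphi_u(s)\ \ge\ 1
\qquad\text{for } e=(u,a,v)\in F
\text{ and } s\in\{\pm B\delta_1,\dots,\pm B\delta_k\}.
\end{equation}
\end{definition}

One should read $\varphi_v(s)$ as the potential of a partial play that ends in
$v$ with weight $s$. The following lemma is proved in Section~\ref{sec:proof}.

\begin{lemma}\label{l:system}
For the bounded goal, and for the frequency-$f$ goal with $f$ rational, $A$ has
no winning play iff $\Sigma(B)$ is feasible for all sufficiently large $B$.
\end{lemma}

\begin{example}
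Let $k=3$ and $\vini=u$, and take the edges $(u,1,u)$, $(v,3,t)$, $(t,2,v)$,
$(u,2,v)$, and $(v,2,u)$. The first three form two disjoint loops of total
weight zero. With a shared slope their inequalities add up to $0\ge3$, so there
is a balanced play. For separate slopes, put $d_a=(s_a-s_3)/3$ and
\[
\varphi_u=d_1+(B+1)d_2,\qquad \varphi_v=-2d_1+(B+1)d_2,\qquad
\varphi_t=\varphi_v+B.
\]
The left side of~\eqref{eq:system} equals $1$ on the first three edges and
$B+1\mp3d_1\ge1$ on the last two. So there is no bounded play.
\end{example}

The solution in the example is a polynomial in $B$. This can always be arranged,
and it gives the certificate.

\begin{theorem}\label{t:graphs}
For each of the three goals, with $f$ rational, deciding whether an arena has no
winning play is in NP.
\end{theorem}

\begin{proof}
Write $\Sigma(B)$ as $D(B)\xi\ge\one$. There are $N\le(k+1)|V|$ unknowns, and
each entry of $D(B)$ has the form $\alpha+\beta B$, with integers $\alpha,\beta$
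such that $|\alpha|+|\beta|\le K=1+\max_e\|w(e)\|$. A certificate is a vector
$\xi(B)$ of integer polynomials such that every entry of $D(B)\xi(B)$ has a
positive leading coefficient. This is checked in polynomial time by multiplying
out. If it holds, the entries are positive integers for all large $B$, so no
play is winning by Lemma~\ref{l:system}.

Conversely, suppose that no play is winning. By Lemma~\ref{l:system},
Fact~\ref{f:basic} applies to $D(B)$ for all large $B$, and one choice of rows
and columns serves for infinitely many $B$. By Cramer's rule, the corresponding
solution is $P(B)/Q(B)$, where $Q$ and the non-zero entries of the vector $P$
are determinants of order at most $N$. These are integer polynomials of degree
at most $N$, with coefficients of absolute value at most $N!\,K^N$. So $\xi=QP$
has polynomial size. Every entry of $D(B)\xi(B)$ is at least $Q(B)^2>0$ for
infinitely many positive integers $B$, and thus has a positive leading
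coefficient.
\end{proof}

For the frequency-$f$ goal, $B$ cancels from~\eqref{eq:system}. So
Lemma~\ref{l:system} and polynomial-time linear programming~\cite{Sch86} also
give the other result of~\cite{BFMM10}, that the frequency-$f$ problem on graphs
is in PTIME. Theorem~\ref{t:main} does not depend on this.

\subsection{Proof of Lemma~\ref{l:system}}\label{sec:proof}

\begin{proof}[\unskip\nopunct]
[if] Suppose that $\rho$ is a winning play. Let $v_n$ be its node after $n$
edges, and let $s_n=w(\rho^{\le n})$. Fix a solution of $\Sigma(B)$, choosing
$B\ge\sup_n\|s_n\|$ in the bounded case. Then the inequality
in~\eqref{eq:system} holds at every $s=s_n$. Indeed, in the bounded case its
left side is affine in $s$, and $s_n$ is a convex combination of the points
$\pm B\delta_b$. In the frequency case, the two ends of an edge of $F$ share
their slope, so the left side does not depend on $s$. It follows that
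\[
\varphi_{v_{n+1}}(s_{n+1})\ \ge\ \varphi_{v_n}(s_n)+1
\]
for all large $n$. But $\varphi_{v_n}(s_n)=O(1+\|s_n\|)=o(n)$
by~\eqref{eq:goal}, a contradiction.

\medskip\noindent
[only if] Suppose that $\Sigma(B)$ is infeasible for some $B$. We construct a
winning play. By Fact~\ref{f:farkas}, there are non-negative integers
$\lambda_{e,s}$, not all zero, such that
\begin{equation}\label{eq:dual}
\sum_{e=(u,a,v)\in F}\ \sum_s\lambda_{e,s}
\Bigl(\varphi_v\bigl(s+w(e)\bigr)-\varphi_u(s)\Bigr)=0
\end{equation}
for all values of the unknowns. Let $X$ be the multigraph with
$\sum_s\lambda_{e,s}$ copies of each edge $e\in F$, and fix an edge of $X$. In
the bounded case, let $U$ be the node set of its connected component in $X$,
ignoring directions. In the frequency case, let $U$ be the node set of its
strongly connected component in $A$. In both cases $U$ is reachable from
$\vini$, and each edge of $X$ has both ends in $U$ or neither. Let $Z$ be the
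part of $X$ inside $U$; it has at least one edge.

We make two substitutions in~\eqref{eq:dual}, both compatible with the sharing
of slopes.
\begin{enumerate}
\item Let $\varphi_v$ be the constant $1$ at one node and $0$ at all others.
      This shows that every node has equal in-degree and out-degree in $X$, and
      hence in $Z$.
\item For a color $b$, let $\varphi_v(s)=\delta_b\cdot s$ for $v\in U$ and
      $\varphi_v=0$ elsewhere. An edge $e$ of $Z$ contributes
      $\delta_b\cdot w(e)$, and the other edges contribute nothing. As $b$ is
      arbitrary, $Z$ has total weight zero.
\end{enumerate}

Let $\pi$ be a partial play ending in a node $u_0\in U$. In the bounded case,
$Z$ is connected, so Fact~\ref{f:euler} arranges its edges into a loop $\zeta$
at $u_0$. Since $w(\zeta)=0$, the play $\pi\zeta\zeta\cdots$ is bounded.

In the frequency case, let $\gamma$ be a loop of $A$ through all nodes of $U$.
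For $i\ge1$, apply Fact~\ref{f:euler} to the edges of $\gamma$, counted with
multiplicity, together with $i$ copies of $Z$. This gives a loop $\zeta_i$ at
$u_0$ of weight $w(\gamma)$ and length $\Theta(i)$. A prefix of
$\rho=\pi\zeta_1\zeta_2\cdots$ that ends within $\zeta_i$ has weight $O(i)$ and
length $\Theta(i^2)$. Hence $\|w(\rho^{\le n})\|=O(\sqrt n)$, and $\rho$ is
winning.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have derived the Co-NP-completeness theorem of~\cite{BFMM10} from the usual
induction on the choices of player~$1$, one family of linear inequalities, and a
direct reduction from unsatisfiability. In the inequalities, the bounded and
frequency goals differ only in whether a slope belongs to a node or to a
strongly connected component.

The upper bound uses the colors only through~\eqref{eq:goal}. It therefore
applies unchanged to those two conditions when the edges carry arbitrary integer
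vectors written in binary. The search for the memoryless strategy remains
exhaustive, and we claim no faster algorithm for solving the games.

\end{document}
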